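\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titleformat{\section}[runin]{\normalfont\bfseries}{\thesection .}{0.5em}{}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection .}{0.5em}{}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\OT}{\mathrm{OT}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

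\begin{document}

\title{Metastability of the Sinkhorn algorithm and\\ a sweeping process on the set of dual transport optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a finite transport problem has several dual optimizers, entropic regularization selects one of them, the centroid. We ask which one the Sinkhorn algorithm returns. We show that after $e^{s/\eps}$ iterations with regularization $\eps$ the output converges to the value at time $s$ of a Moreau sweeping process, an explicit piecewise affine curve of dual optimizers that ends at the centroid. Started from a dual optimizer, the algorithm stays within $O(\eps\log(1/\eps))$ of this curve forever, and this order is sharp. Along subsequences, the limit theorem extends to all continuous costs on compact spaces. In this generality it gives the limit of the worst-case error at each exponential time, and shows that computing the entropic potentials takes $e^{(w+o(1))/\eps}$ iterations, where $w$ is the level at which a family of graphs becomes connected.
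\end{abstract}

\section{Introduction.}

Since the work of Cuturi \cite{Cuturi}, the usual way to compute dual optimizers of a transport problem has been to add an entropic penalty with a small weight $\eps$ and to run the Sinkhorn algorithm. For marginals with finite support, the unregularized problem often has many dual optimizers. Acciaio and Neumann \cite{AN} describe them through the graph $G$ formed by the supports of all primal optimizers: there is one free constant for each component of $G$, subject to bounds on the differences. By a theorem of Cominetti and San Mart\'in \cite{CSM}, the dual entropic optimizers converge to a particular point of this polytope, called the centroid. It is obtained by tightening the non-binding constraints until a single point is left. The choice among dual optimizers matters in the Stackelberg game of \cite{AN}, where they determine the prices set by a principal, and where it is proposed to compute these prices with the Sinkhorn algorithm.

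The centroid describes the output if the number $t$ of iterations goes to infinity before $\eps$ goes to zero. In this paper we ask which dual optimizer is found when the two limits are taken together. The closest earlier result is due to Wang \cite{Wang}, who identifies the limit of the algorithm for finite marginals and $t$ of order $1/\eps$. This ``cold Sinkhorn dynamics'' solves the unregularized dual problem. As every dual optimizer is at rest on that time scale, it does not explain how the algorithm gets from one of them to the centroid.

Our first result is that this happens on the time scale $t=e^{s/\eps}$, and that on this scale the algorithm carries out the tightening procedure. Let $S(s)$ be the set of dual optimizers that remain when the constraints have been tightened by $s$. The limit of the iterates rests while it is in the relative interior of $S(s)$, and is pushed in the normal direction when the shrinking boundary reaches it. It is thus a sweeping process in the sense of Moreau \cite{Moreau}. The metric is the one in which each component of $G$ is weighted by its mass. We prove this for continuous costs on compact spaces, where in general one has to pass to subsequences (Theorem~\ref{thm:main}).

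A second contribution concerns finite marginals. Here the limit exists for every initial condition (Theorem~\ref{thm:anystart}) and can be computed from finitely many quadratic programs. If the algorithm starts at a dual optimizer, its distance from the limit curve is $O(\eps\log(1/\eps))$ uniformly over all $t\ge1$ (Theorem~\ref{thm:rate}), and the logarithm cannot be removed. In an example from \cite{AN}, a price difference that is asymptotically correct after one iteration is driven away from its correct value, and returns only after about $e^{1/\eps}$ iterations.

Our last result determines the exponential order of the running time. For bounded costs, the known linear rates give upper bounds of the form $e^{C/\eps}$, with $C$ determined by the oscillation of the cost \cite{FL,Carlier}. Bounds that are polynomial in $1/\eps$ hold under regularity and convexity assumptions \cite{CDV}; see also \cite{Belomestny} for polynomial stability in discrete problems whose tight constraints form a connected graph. We find the limit of the worst-case error of the potentials after $e^{s/\eps}$ iterations, and deduce matching upper and lower bounds $e^{(w+o(1))/\eps}$ for each individual problem (Theorem~\ref{thm:profile} and Corollary~\ref{cor:arrhenius}). In particular, the running time is subexponential for every continuous cost as soon as one of the two supports is connected.

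Several ideas from other areas are related to ours. Evans, Feldman and Gariepy \cite{EFG} describe collapsing sandpiles by an exponential change of time in the $p$-Laplacian flow. Descent curves are viewed as sweeping processes of sublevel sets in \cite{DDL}. Gradient descent on exponential losses drifts at logarithmic speed, with an iterated logarithm in degenerate cases \cite{Soudry}. Steepest descent for the exponential penalty with a decreasing parameter is studied in \cite{BC}. Finally, $w$ plays the role of the critical depth of a reversible Markov chain \cite{HS}. We are not aware of an earlier description of the Sinkhorn iterates on the exponential time scale.

\medskip
\noindent{\bf Organization of the paper.} Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:graphs} introduces the graphs, the sets $S(s)$ and the sweeping process. The limit theorem is proved in Section~\ref{sec:limit} and sharpened for finite marginals in Section~\ref{sec:finite}. Section~\ref{sec:time} treats the number of iterations.

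\section{Preliminaries.}\label{sec:prelim}
This section collects standard facts, for which we refer to \cite{Villani,NW}.

\subsection{Optimal Transport.}
Let $\X,\Y$ be compact metric spaces, let $\mu,\nu$ be probability measures on them with full support, and let $c\in C(\X\times\Y)$. We speak of the \emph{finite case} if $\X$ and $\Y$ are finite. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\nu)$, $\osc g=\max g-\min g$, and $(\varphi\oplus\psi)(x,y)=\varphi(x)+\psi(y)$. Let $\OT$ be the minimum of $\int c\,d\gamma$ over all couplings $\gamma$ of $\mu$ and $\nu$. We fix a minimizer and denote its support by $\Gamma$. This set projects onto $\X$ and onto $\Y$.

The $c$-transform and the \emph{slack} of $\psi\in C(\Y)$ are
\[
\psi^c(x)=\min_{y}\big(c(x,y)-\psi(y)\big),\qquad I_\psi=c-\psi^c\oplus\psi\ge0 .
\]
Transforms of functions on $\X$ are defined symmetrically. We call $\psi$ a \emph{dual optimizer} if $\int\psi^c d\mu+\int\psi\, d\nu=\OT$, or equivalently if $I_\psi=0$ on $\Gamma$. If a continuous pair satisfies $\varphi\oplus\psi\le c$ with equality on $\Gamma$, then $\varphi=\psi^c$, $\psi=\varphi^c$, and $\psi$ is a dual optimizer.

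\subsection{The Sinkhorn Algorithm.}
For $\eps>0$, the soft transform and the Sinkhorn map are
\[
\psi^{c,\eps}(x)=-\eps\log\int e^{(\psi(y)-c(x,y))/\eps}\,\nu(dy),\qquad T_\eps\psi=(\psi^{c,\eps})^{c,\eps},
\]
where the second transform is taken with respect to $\mu$. The Sinkhorn iterates are $\psi_t=T_\eps^t\psi_0$. The map $T_\eps$ commutes with the addition of constants. Soft transforms, and hence $T_\eps$, are nonexpansive for $\|\cdot\|_\infty$ and for $\osc$. All soft transforms inherit the modulus of continuity of $c$. By Laplace's method, if $z_\eps\to z$ uniformly as $\eps\to0$, then $z_\eps^{c,\eps}\to z^c$ uniformly.

There is a unique fixed point $\psi^\eps$ of $T_\eps$ with $\int\psi^\eps d\nu=0$. With $\varphi^\eps=(\psi^\eps)^{c,\eps}$, the measure
\[
\gamma^\eps=e^{(\varphi^\eps\oplus\psi^\eps-c)/\eps}\,\mu\otimes\nu
\]
is a coupling of $\mu$ and $\nu$. The family $(\psi^\eps)$ is relatively compact in $C(\Y)$, and its cluster points as $\eps\to0$ are dual optimizers \cite[Proposition 3.2]{NW}. \emph{Throughout, $\eps$ tends to zero along a set of values for which $\psi^\eps$ converges uniformly.} We denote the limit by $\psi^*$, and put $\varphi^*=(\psi^*)^c$ and $I=I_{\psi^*}$. The density of $\gamma^\eps$ is then $e^{-(I+o(1))/\eps}$, uniformly on $\X\times\Y$.

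In the finite case this convention is no restriction. By \cite{CSM}, $\psi^*$ is the centroid and
\begin{equation}\label{eq:CSM}
\|\varphi^\eps-\varphi^*\|_\infty+\|\psi^\eps-\psi^*\|_\infty=O(\eps).
\end{equation}
In \cite{AN,CSM} the entropy is relative to the counting measure, which only shifts the potentials by $\eps\log\mu$ and $\eps\log\nu$.

The dual value $F_\eps(\psi)=\int\psi^{c,\eps}d\mu+\int\psi\,d\nu$ is concave, with gradient $1-e^{(\psi-T_\eps\psi)/\eps}$ in $L^2(\nu)$. We write $D_\eps(\psi)=F_\eps(\psi^\eps)-F_\eps(\psi)$ for the dual gap, and $q(a)=e^a-1-a\ge0$. Since $F_\eps(\psi)$ is the maximum over $\varphi$ of $\int\big(\varphi\oplus\psi-\eps e^{(\varphi\oplus\psi-c)/\eps}+\eps\big)\,d\mu\, d\nu$, we have
\begin{equation}\label{eq:gap}
D_\eps(\psi)=\min_{\varphi\in C(\X)}\ \eps\int q\Big(\frac{(\varphi-\varphi^\eps)\oplus(\psi-\psi^\eps)}{\eps}\Big)\,d\gamma^\eps ,
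\end{equation}
and the minimum is attained at $\varphi=\psi^{c,\eps}$.

\section{Graphs and Tightened Sets of Dual Optimizers.}\label{sec:graphs}
In this section we construct the limit dynamics. For $s\ge0$, let $G_s$ be the bipartite graph on the disjoint union of $\X$ and $\Y$ whose edges are the pairs with $I(x,y)\le s$. We define
\[
S(s)=\{\psi\text{ dual optimizer}:\ I_\psi\ge I\wedge s\},\qquad w=\inf\{s>0:\ G_s\text{ is connected}\},
\]
and call $w$ the \emph{depth}. The sets $S(s)$ decrease in $s$ and contain $\psi^*+\RR$, and $S(0)$ consists of all dual optimizers. A level $s$ is called \emph{admissible} if $s>0$, or if $s=0$ and we are in the finite case.

\subsection{The Sets $S(s)$.}
We start with a property of $\psi^*$ that, for finite graphs, is the max-balancing condition of \cite{SS}.

\begin{lemma}\label{lem:balance}
Let $A\subseteq\X$ and $B\subseteq\Y$ be both open and closed, with $\mu(A)=\nu(B)\in(0,1)$. Then $\min_{A\times B^c}I=\min_{A^c\times B}I$.
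\end{lemma}

\begin{proof}
As $\gamma^\eps$ is a coupling, $\gamma^\eps(A\times B^c)=\gamma^\eps(A^c\times B)$. Apply $-\eps\log$ and let $\eps\to0$.
\end{proof}

\begin{prop}\label{prop:S}
Let $\sigma$ be admissible and let $s\ge\sigma$. Then:
\begin{itemize}
\item[(i)] $G_\sigma$ has finitely many components $X_n\cup Y_n$, $n=1,\dots,N$. They are open and closed, and $\omega_n:=\mu(X_n)=\nu(Y_n)>0$;
\item[(ii)] every $\psi\in S(s)$ satisfies $I_\psi=I$ on $\{I\le s\}$;
\item[(iii)] with $r_{nm}=\min_{X_n\times Y_m}I$, the set $S(s)$ consists of the functions $\psi^*+\sum_n\beta_n1_{Y_n}$ such that
\begin{equation}\label{eq:constraints}
\beta_m-\beta_n\le(r_{nm}-s)_+\qquad\text{for all }n\ne m;
\end{equation}
\item[(iv)] for $s'\ge s$ and $\psi\in S(s)$, there is $\psi'\in S(s')$ with $\|\psi-\psi'\|_\infty\le (N-1)(s'-s)$.
\end{itemize}
\end{prop}

\begin{proof}
(i): Every $x$ has a neighbour $y$ with $(x,y)\in\Gamma$, and all points close to $x$ are adjacent to $y$ as well. The same holds with the roles of $\X$ and $\Y$ exchanged. So the components are open and meet both spaces, and by compactness there are finitely many. The masses agree because $\Gamma\subseteq\bigcup_nX_n\times Y_n$.

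(ii): Let $f=\varphi^*-\psi^c$ and $g=\psi-\psi^*$, so that $I_\psi(x,y)=I(x,y)+f(x)-g(y)$. Then $f(x)=g(y)$ on $\Gamma$, and $f(x)\ge g(y)$ on $\{I\le s\}$. If $\|I(x,\cdot)-I(x',\cdot)\|_\infty\le s$ and $(x',y')\in\Gamma$, it follows that $f(x)\ge g(y')=f(x')$, and by symmetry $f(x)=f(x')$. Hence $f$ is locally constant, and likewise $g$. (In the finite case this is trivial.)

Suppose that $f(x_0)>g(y_0)=:\theta$. The sets $A=\{f\le\theta\}$ and $B=\{g\le\theta\}$ are open and closed. They have the same mass because $f(x)=g(y)$ on $\Gamma$, and this mass lies in $(0,1)$ because $x_0\notin A$ and $y_0\in B$. On $A\times B^c$ we have $f(x)<g(y)$, and therefore $I>s$. By Lemma~\ref{lem:balance}, $I>s$ also on $A^c\times B$, which contains $(x_0,y_0)$. This proves that $f(x)=g(y)$ on $\{I\le s\}$.

(iii): If $\psi\in S(s)$, then by (ii) the functions $f$ and $g$ equal a common constant $\beta_n$ on the $n$-th component. For arbitrary $\beta$, the pair $\varphi=\varphi^*-\sum\beta_n1_{X_n}$, $\psi=\psi^*+\sum\beta_n1_{Y_n}$ satisfies $c-\varphi\oplus\psi=I+\beta_n-\beta_m$ on $X_n\times Y_m$. This function vanishes on $\Gamma$, and it dominates $I\wedge s$ exactly when \eqref{eq:constraints} holds.

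(iv): Let $d_s(n,m)$ be the length of a shortest directed path from $n$ to $m$ in $\{1,\dots,N\}$, where the arc $(k,l)$ has length $(r_{kl}-s)_+$ and $d_s(n,n)=0$. Then \eqref{eq:constraints} is equivalent to $\beta_m-\beta_n\le d_s(n,m)$ for all $n,m$. Given such a $\beta$, set $\beta'_m=\min_n(\beta_n+d_{s'}(n,m))$. By the triangle inequality, $\beta'$ satisfies the constraints at level $s'$. Since $d_{s'}\ge d_s-(N-1)(s'-s)$, we have $\beta_m-(N-1)(s'-s)\le\beta'_m\le\beta_m$.
\end{proof}

The vectors $\beta=d_s(n,\cdot)$ satisfy \eqref{eq:constraints}. Therefore
\begin{equation}\label{eq:Delta}
\Delta(s):=\max_{\psi\in S(s)}\osc(\psi-\psi^*)=\max_{n,m}d_s(n,m).
\end{equation}
This function is continuous and piecewise affine on $[\sigma,\infty)$. Taking $\sigma=s$, so that $r_{nm}>s$ for $n\neq m$, shows that $\Delta(s)>0$ for $s<w$ and $\Delta(s)=0$ for $s>w$. By continuity, $S(s)=\psi^*+\RR$ for all admissible $s\ge w$.

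\begin{remark}\label{rem:G}
Consider the finite case. By (ii), the pairs with $I=0$ are those at which every dual optimizer is tight. By strict complementarity in linear programming, they form the support of some primal optimizer. Hence $G_0$ is the graph $G$ of \cite{AN}, and (iii) for $s=0$ is the description of the dual optimizers in \cite[Theorem 3.9]{AN}. The nested polytopes $S_j$ of \cite{CSM}, recalled in the proof of \cite[Theorem 4.3]{AN}, are the sets $S(w_j)$, where $w_j$ is the value of the $j$-th tightening problem.\hfill$\diamond$
\end{remark}

\begin{remark}
In the finite case with $\sigma=0$ and $N\ge2$, the depth is the largest weight in a minimum spanning tree for the weights $r_{nm}\wedge r_{mn}$. Algorithm~1 of \cite{AN} builds a minimum spanning tree for the weights $\delta_{n,m}=(r_{nm}+r_{mn})/2$, which can be computed without knowing $\psi^*$. Its largest weight is thus an upper bound for $w$.

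We do not use the assertion of \cite[Theorem 4.3]{AN} that this tree determines the centroid, because it fails in general. Take uniform marginals on $\mathbb Z/3\mathbb Z$, with $c(n,n)=0$, $c(n,n+1)=1$ and $c(n+1,n)=5$. By symmetry $\psi^*=0$. The midpoint rule of that theorem, applied along any spanning tree, gives $\varphi(n+2)+\psi(n)=4>c(n+2,n)$ for some $n$.\hfill$\diamond$
\end{remark}

\subsection{The Sweeping Process.}
By Proposition~\ref{prop:S}, the sets $S(s)$ with $s\ge\sigma$ are convex polyhedra in one finite-dimensional affine space.

\begin{definition}
A \emph{sweeping curve} is a locally Lipschitz map $u$ on an interval of admissible levels such that $u(s)\in S(s)$ for all $s$ and, for almost all $s$,
\begin{equation}\label{eq:sweep}
\langle u'(s),z-u(s)\rangle\ge0\qquad\text{for all }z\in S(s).
\end{equation}
It \emph{starts at} $p$ if it is defined for all $s>0$ and $u(s)\to p$ uniformly as $s\downarrow0$.
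\end{definition}

By \eqref{eq:sweep}, the $L^2(\nu)$-distance between two sweeping curves does not increase. Hence at most one of them starts at $p$, and we denote it by $u_p$. Testing with $z=u(s)\pm1$ shows that $\int u(s)\,d\nu$ is constant, so that $u_p(s)=\psi^*+\int p\,d\nu$ for $s\ge w$. Existence from an admissible level follows from the general theory in \cite{Moreau}, but here the curve can be constructed directly.

\begin{prop}\label{prop:curve}
Let $\sigma$ be admissible and $p\in S(\sigma)$. There is a unique sweeping curve on $[\sigma,\infty)$ with $u(\sigma)=p$, and it consists of finitely many affine pieces. In the coordinates $\beta$, its right derivative at $s$ is the solution $v$ of
\begin{equation}\label{eq:QP}
\min\Big\{\sum_n\omega_nv_n^2:\ v_m-v_n\le-1_{\{r_{nm}>s\}}\text{ whenever \eqref{eq:constraints} is an equality at }u(s)\Big\}.
\end{equation}
In particular, its Lipschitz constant is bounded independently of $p$.
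\end{prop}

\begin{proof}
Let $\beta$ satisfy \eqref{eq:constraints} at level $s$. If $s'>s$ and no $r_{nm}$ lies in $(s,s')$, then $-\beta/(s'-s)$ is feasible for \eqref{eq:QP}. Let $v$ be the minimizer. There are multipliers $\lambda_{nm}\ge0$, carried by the constraints of \eqref{eq:QP} that $v$ satisfies with equality, such that $\sum_n\omega_nv_n\zeta_n=\sum_{n,m}\lambda_{nm}(\zeta_n-\zeta_m)$ for all $\zeta\in\RR^N$. The ray from $\beta$ with velocity $v$ satisfies \eqref{eq:constraints} for a positive time, and the constraints with $\lambda_{nm}>0$ remain equalities. This gives \eqref{eq:sweep} along the ray.

We follow the ray until the level reaches one of the numbers $r_{nm}$, or until a constraint is about to be violated, and then repeat the construction. In the second case the new program excludes $v$. It still contains all constraints with $\lambda_{nm}>0$, under which $v$ is the unique minimizer. So its value is strictly larger. There are only finitely many programs of the form \eqref{eq:QP} and finitely many $r_{nm}$, and hence finitely many pieces.
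\end{proof}

\begin{example}\label{ex:AN}
We take the data of \cite[Example 4.5]{AN}:
\[
\mu=\big(\tfrac3{20},\tfrac3{20},\tfrac15,\tfrac12\big),\qquad
\nu=\big(\tfrac15,\tfrac1{10},\tfrac15,\tfrac14,\tfrac14\big),\qquad
c=\begin{pmatrix}1&3&2&2&2\\0&1&2&2&2\\2&2&0&2&2\\2&2&2&1&1\end{pmatrix}.
\]
The components of $G$ have $X_1=Y_1=\{1,2\}$, $X_2=Y_2=\{3\}$, $X_3=\{4\}$ and $Y_3=\{4,5\}$, so $\omega=(\frac3{10},\frac15,\frac12)$. Up to translation, $\psi^*=(1,2,1,\frac32,\frac32)$. Indeed, for this dual optimizer the matrix $(r_{nm})$ is symmetric, so any other one violates Lemma~\ref{lem:balance} on the union of the components where $\beta$ is maximal. The constraints are
\[
|\beta_1-\beta_3|\le(\tfrac12-s)_+,\qquad|\beta_1-\beta_2|\le(1-s)_+,\qquad|\beta_2-\beta_3|\le(\tfrac32-s)_+ .
\]
Thus $w=1$ and $\Delta(s)=(1-s)_++(\frac12-s)_+$.

The double $c$-transform of $\psi_0=0$ is the dual optimizer $p=(0,1,0,0,0)$, which has $\beta=(0,0,-\frac12)$ up to translation. Until $s=\frac12$ only the first constraint acts, and $v=(-\frac58,0,\frac38)$. The curve then rests until the second constraint reaches it at $s=\frac{11}{16}$. Altogether,
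\begin{equation}\label{eq:example}
u_p(s)(3)-u_p(s)(1)=\min\big\{\tfrac58s,\ \tfrac5{16},\ (1-s)_+\big\}.
\end{equation}
This difference starts at its value for the centroid, leaves it, and comes back at $s=1$.\hfill$\diamond$
\end{example}

\section{The Sinkhorn Algorithm on the Exponential Time Scale.}\label{sec:limit}
We now show that the iterates converge to a sweeping curve. The difficulty is that errors accumulate over exponentially many steps.

\subsection{Two Estimates.}
The first lemma compares a Sinkhorn step with a gradient step in $L^2(\nu)$. The error is bounded by the decrease of the dual gap, and so it telescopes. Part (i) is well known, see e.g.\ \cite{AWR}.

\begin{lemma}\label{lem:step}
Let $\psi,z\in C(\Y)$. Put $\varphi=\psi^{c,\eps}$, $\psi^+=T_\eps\psi$, $\ell=(\psi-\psi^+)/\eps$ and $\delta=D_\eps(\psi)-D_\eps(\psi^+)$. Then:
\begin{itemize}
\item[(i)] $0\le\int(\psi^+-\psi)\,d\nu=\eps\int q(\ell)\,d\nu\le\delta$;
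\item[(ii)] with $M=2\|\psi-z\|_\infty+\|\psi^+-\psi\|_\infty+2\eps$,
\[
\|\psi^+-z\|^2\le\|\psi-z\|^2+2\eps\big(D_\eps(z)-D_\eps(\psi)\big)+M\delta ;
\]
\item[(iii)] if $\gamma=e^{(\varphi\oplus\psi-c)/\eps}\mu\otimes\nu$ and $\mu(A)=\nu(B)$, then
\[
\int_B(\psi^+-\psi)\,d\nu\le\eps\big(\gamma(A\times B^c)-\gamma(A^c\times B)\big)+\delta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i): The marginals of $\gamma$ are $\mu$ and $e^\ell\nu$. Hence $\int e^\ell d\nu=1$, which gives the equality. In the same way, $\varphi^+=(\psi^+)^{c,\eps}$ satisfies $\int e^{(\varphi-\varphi^+)/\eps}d\mu=1$, so $\int(\varphi^+-\varphi)\,d\mu\ge0$ by Jensen's inequality. It remains to note that $\delta=\int(\varphi^+-\varphi)\,d\mu+\int(\psi^+-\psi)\,d\nu$.

(ii): Since $\ell=(e^\ell-1)-q(\ell)$,
\[
\|\psi^+-z\|^2-\|\psi-z\|^2=2\eps\langle e^\ell-1,z-\psi\rangle+2\eps\langle q(\ell),\psi-z\rangle+\eps^2\|\ell\|^2 .
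\]
By convexity of $D_\eps$, the first term is at most $2\eps(D_\eps(z)-D_\eps(\psi))$. By (i), the second is at most $2\|\psi-z\|_\infty\delta$. For the third we use $a^2\le(2+|a|)q(a)$. This is clear for $a\ge0$. For $a=-b<0$ it reads $(2+b)e^{-b}-2+b\ge0$, where the left side vanishes at $b=0$ and is increasing. So the third term is at most $(2\eps+\|\psi^+-\psi\|_\infty)\delta$.

(iii): The left side equals $\eps\big(\nu(B)-\gamma(\X\times B)\big)+\eps\int_Bq(\ell)\,d\nu$, and $\nu(B)=\gamma(A\times\Y)$.
\end{proof}

Let $\psi_0$ and $z$ range over a bounded subset of $C(\Y)$, and let $\eps\le1$. The iterates are bounded, since $\|\psi_t-\psi^\eps\|_\infty$ does not increase. The gaps $D_\eps(\psi_t)$ are bounded and do not increase. Summing (ii), we obtain a constant $C$, independent of $\eps$, such that
\begin{align}
\|\psi_{t'}-z\|^2&\le\|\psi_t-z\|^2+2\eps t'D_\eps(z)+CD_\eps(\psi_t)&&\text{for }0\le t\le t',\label{eq:fejer}\\
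D_\eps(\psi_t)&\le C/(\eps t)&&\text{for }t\ge1.\label{eq:sublinear}
\end{align}
The second bound comes from the choice $z=\psi^\eps$ and is known, compare \cite{DGK}.

The next lemma identifies $S(s)$ as the limit of the sets on which $D_\eps\le e^{-(s+o(1))/\eps}$.

\begin{lemma}\label{lem:level}
Let $s>0$.
\begin{itemize}
\item[(i)] If $z\in S(s)$, then $z_\eps=z+\psi^\eps-\psi^*$ satisfies $\limsup\eps\log D_\eps(z_\eps)\le-s$.
\item[(ii)] If $z_\eps\to z$ in $C(\Y)$ and $\limsup\eps\log D_\eps(z_\eps)\le-s$, then $z\in S(s)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i): We insert $\varphi=z^c+\varphi^\eps-\varphi^*$ in \eqref{eq:gap}. The argument of $q$ is then $h/\eps$, with $h=I-I_z$. By Proposition~\ref{prop:S}-(ii), $h=0$ on $\{I\le s\}$. Elsewhere both $I$ and $I_z$ are at least $s$, so
\[
q(h/\eps)\,e^{-I/\eps}\le e^{-I_z/\eps}+\tfrac{|h|}\eps e^{-I/\eps}\le\big(1+\|h\|_\infty/\eps\big)e^{-s/\eps}.
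\]

(ii): We have $D_\eps(z_\eps)\to\OT-\int z^cd\mu-\int z\,d\nu$, so $z$ is a dual optimizer. The functions $h_\eps=(z_\eps^{c,\eps}-\varphi^\eps)\oplus(z_\eps-\psi^\eps)$ converge uniformly to $I-I_z$. Suppose that $I_z(x,y)<I(x,y)$. On a neighbourhood of $(x,y)$ we then have $q(h_\eps/\eps)\ge\frac12e^{h_\eps/\eps}$ for small $\eps$. By \eqref{eq:gap} and Laplace's method, $\liminf\eps\log D_\eps(z_\eps)\ge-I_z(x,y)$. Hence $I_z(x,y)\ge s$.
\end{proof}

\subsection{Convergence to the Sweeping Process.}
Let $S(0+)$ be the closure of $\bigcup_{s>0}S(s)$ in $C(\Y)$. In the finite case this is the set of all dual optimizers, by Proposition~\ref{prop:S}-(iv).

\begin{theorem}\label{thm:main}
Let $(\psi_0^\eps)$ be bounded in $C(\Y)$, and set $u_\eps(s)=T_\eps^{\lceil e^{s/\eps}\rceil}\psi_0^\eps$.
\begin{itemize}
\item[(i)] Every sequence $\eps\to0$ has a subsequence along which $u_\eps$ converges to a sweeping curve on $(0,\infty)$, uniformly on $[\sigma,\infty)\times\Y$ for each $\sigma>0$.
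\item[(ii)] If $\psi_0^\eps\to p\in S(0+)$ uniformly, then $u_p$ exists, and $u_\eps\to u_p$ in the same sense without passing to a subsequence.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: Limits at rational times.}\\
All functions $u_\eps(s)$ lie in one compact set $\mathcal K\subseteq C(\Y)$. Since $\nu$ has full support, the distances given by $\|\cdot\|$ and $\|\cdot\|_\infty$ are uniformly equivalent on $\mathcal K$. We pass to a subsequence along which $u_\eps(a)$ has a limit $u(a)$ for every rational $a>0$. By \eqref{eq:sublinear} and Lemma~\ref{lem:level}-(ii), for every $s>0$ any limit of $u_\eps(s)$ belongs to $S(s)$.

\emph{Step 2: Uniform convergence.}\\
Let $0<a<b<s$ and $z\in S(s)$. We apply \eqref{eq:fejer} to the functions $z_\eps$ of Lemma~\ref{lem:level}-(i). Both $\eps\lceil e^{b/\eps}\rceil D_\eps(z_\eps)$ and $D_\eps(u_\eps(a))$ tend to zero, and $z_\eps\to z$. Hence
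\begin{equation}\label{eq:almost}
\sup_{b'\in[a,b]}\|u_\eps(b')-z\|\le\|u_\eps(a)-z\|+o(1).
\end{equation}
Fix $\sigma>0$, let $N$ be the number of components of $G_\sigma$, and let $a\ge\sigma$ be rational. By Proposition~\ref{prop:S}-(iv), we can choose $z$ within distance $(N-1)(s-a)$ of $u(a)$. Letting $s\downarrow b$, we get
\[
\limsup_{\eps\to0}\sup_{b'\in[a,b]}\|u_\eps(b')-u(a)\|\le2(N-1)(b-a).
\]
Therefore $u$ extends to a locally Lipschitz map on $(0,\infty)$, and $u_\eps\to u$ locally uniformly. By Step 1, $u(s)\in S(s)$ for all $s$. In particular, for a fixed $b>w$ we have $u(b)=\psi^*+\kappa$ with a constant $\kappa$. Since $\|u_\eps(s)-\psi^\eps-\kappa\|_\infty$ does not increase in $s$, the convergence is uniform on $[b,\infty)$ as well.

\emph{Step 3: The limit is a sweeping curve.}\\
By \eqref{eq:almost}, $\|u(b)-z\|\le\|u(a)-z\|$ whenever $a<b$ and $z\in\bigcup_{s>b}S(s)$. By Proposition~\ref{prop:S}-(iv), this extends to all $z\in S(b)$. If $u$ is differentiable at $b$, the derivative of $\|u(\cdot)-z\|^2$ at $b$ is therefore nonpositive for all $z\in S(b)$. This is \eqref{eq:sweep}, and (i) follows.

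\emph{Step 4: The initial condition.}\\
In the situation of (ii), $p$ is a dual optimizer, so $D_\eps(\psi_0^\eps)\to0$. We can thus also use \eqref{eq:fejer} with $t=0$, and obtain $\|u(b)-z\|\le\|p-z\|$ for $z\in S(b)$. It follows that $\|u(b)-p\|\le2\inf_{z\in S(b)}\|p-z\|$, which tends to zero as $b\downarrow0$. Since $u$ takes values in $\mathcal K$, it starts at $p$. All subsequential limits thus coincide with $u_p$.
\end{proof}

\section{Finite Marginals.}\label{sec:finite}
Throughout this section we are in the finite case, and the components are those of $G=G_0$. We put $L=\eps\log(1/\eps)$ and take $\eps$ small. The letter $C$ denotes constants that depend only on $\mu,\nu,c$. Both soft transforms satisfy $\psi^c\le\psi^{c,\eps}\le\psi^c+C\eps$. Together with nonexpansiveness, this gives
\begin{equation}\label{eq:steps}
\|\psi_{t+1}-\psi_t\|_\infty\le C\eps\quad\text{for all }t\ge0,\qquad\text{if }\psi_0=\psi_0^{cc}.
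\end{equation}
It also gives $\OT\le F_\eps(p)\le F_\eps(\psi^\eps)\le\OT+C\eps$ for every dual optimizer $p$, and so $D_\eps(p)\le C\eps$.

\subsection{The Sharp Rate.}
To obtain a rate, we compare the flow of mass across cuts in the algorithm and in its limit.

\begin{theorem}\label{thm:rate}
For all small $\eps$, every dual optimizer $p$ and every $t\ge1$,
\[
\big\|T_\eps^tp-u_p(\eps\log t)\big\|_\infty\le C\eps\log(1/\eps).
\]
\end{theorem}

\begin{proof}
We may assume that $\int p\,d\nu=0$, so that $p$ ranges over a bounded set. Write $u=u_p$, $s_t=\eps\log t$, $\psi_t=T^t_\eps p$ and $\delta_t=D_\eps(\psi_t)-D_\eps(\psi_{t+1})$, and set
\[
\varphi_t=\psi_t^{c,\eps},\qquad H_t=c-\varphi_t\oplus\psi_t,\qquad\gamma_t=e^{-H_t/\eps}\mu\otimes\nu .
\]
Define the error on the vertices of $G$ by $\xi_t(y)=\psi_t(y)-u(s_t)(y)$ and $\xi_t(x)=u(s_t)^c(x)-\varphi_t(x)$. Then
\begin{equation}\label{eq:H}
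H_t(x,y)=I_{u(s_t)}(x,y)+\xi_t(x)-\xi_t(y).
\end{equation}
Let $\bar\xi_t(n)=\omega_n^{-1}\int_{Y_n}\xi_t\,d\nu$. Finally, let $M_s=I_{u(s)}-I\wedge s\ge0$. This function vanishes on $\{I\le s\}$, and by Proposition~\ref{prop:curve} it is $C$-Lipschitz in $s$.

\emph{Step 1: The error varies by at most $CL$ on each component.}\\
Let $h_t=(\varphi_t-\varphi^\eps)\oplus(\psi_t-\psi^\eps)$. By \eqref{eq:CSM}, we have $h_t=I-H_t+O(\eps)$ and $\gamma^\eps(x,y)\ge e^{-I(x,y)/\eps}/C$. Hence \eqref{eq:gap} and \eqref{eq:sublinear} give $q(h_t/\eps)\le C\eps^{-2}e^{(I-s_t)/\eps}$ at every pair. As $q(a)\ge e^a/2$ for $a\ge2$, we get $h_t\le(I-s_t)_++CL$, that is, $H_t\ge I\wedge s_t-CL$. By \eqref{eq:H},
\begin{equation}\label{eq:apriori}
\xi_t(y)-\xi_t(x)\le M_{s_t}(x,y)+CL\qquad\text{for all }x,y.
\end{equation}
In particular, $\xi_t(y)-\xi_t(x)\le CL$ on the edges of $G$. Take a primal optimizer that charges all these edges (Remark~\ref{rem:G}). The integral of $\xi_t(y)-\xi_t(x)$ with respect to it is $F_\eps(\psi_t)-\OT\ge F_\eps(p)-\OT\ge0$. So $|\xi_t(y)-\xi_t(x)|\le CL$ on the edges of $G$, and therefore $|\xi_t-\bar\xi_t(n)|\le CL$ on $X_n\cup Y_n$.

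\emph{Step 2: An estimate across separated cuts.}\\
For $P\subseteq\{1,\dots,N\}$, let $X_P$ and $Y_P$ be the corresponding unions of the sets $X_n$ and $Y_n$, and let $\omega_P$ be their mass. Call $P$ \emph{separated at time $t$} if $\bar\xi_t(n)-\bar\xi_t(m)\ge KL$ for all $n\in P$ and $m\notin P$. We claim that, if the constant $K$ is large enough, every such $P$ satisfies
\begin{equation}\label{eq:cut}
\int_{Y_P}\xi_{t+1}\,d\nu\le\int_{Y_P}\xi_t\,d\nu+\frac{\eps^2}t+\delta_t .
\end{equation}
This is trivial for the empty set. For the full set it follows from Lemma~\ref{lem:step}-(i), because the mean of $u$ is constant.

For any other $P$, Step 1 and \eqref{eq:apriori} give $M_{s_t}\ge(K-C)L$ on $X_P^c\times Y_P$. Since $s_{t+1}-s_t\le\eps$, for large $K$ we have $M_s>0$ on this set for all $s\in[s_t,s_{t+1}]$. This has two consequences. First, $u(s)+\theta1_{Y_P}\in S(s)$ for small $\theta>0$. By \eqref{eq:sweep}, $\int_{Y_P}u(s)\,d\nu$ therefore does not decrease on $[s_t,s_{t+1}]$. Second, $I>s_t$ on $X_P^c\times Y_P$, and by Lemma~\ref{lem:balance} also on $X_P\times Y_P^c$. On the latter set, \eqref{eq:H} now gives $H_t\ge s_t+(K-C)L\ge s_t+L$. Hence $\gamma_t(X_P\times Y_P^c)\le\eps/t$, and \eqref{eq:cut} follows from Lemma~\ref{lem:step}-(iii).

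\emph{Step 3: A Lyapunov function.}\\
For a constant $K'$, set
\[
\Phi_t=\max_P\Big\{\sum_{n\in P}\omega_n\bar\xi_t(n)-K'L\,\omega_P(1-\omega_P)\Big\}.
\]
Let $P$ attain the maximum at time $t+1$, and let $n\in P$ and $m\notin P$. Comparing $P$ with $P\setminus\{n\}$ and with $P\cup\{m\}$, we find
\[
\bar\xi_{t+1}(n)\ge K'L(1-2\omega_P+\omega_n),\qquad\bar\xi_{t+1}(m)\le K'L(1-2\omega_P-\omega_m).
\]
The difference is at least $K'L(\omega_n+\omega_m)$. By \eqref{eq:steps} and the Lipschitz bound for $u$, we have $|\bar\xi_{t+1}-\bar\xi_t|\le C\eps$. So, for large $K'$, the set $P$ is separated at time $t$, and \eqref{eq:cut} gives $\Phi_{t+1}\le\Phi_t+\eps^2/t+\delta_t$.

\emph{Step 4: Conclusion.}\\
Let $t_*=\lceil e^{w/\eps}\rceil$. Each of $\Phi_1$, $\sum_t\delta_t$ and $\sum_{t\le t_*}\eps^2/t$ is at most $C\eps$. Hence $\Phi_t\le C\eps$ for $t\le t_*$. Taking singletons for $P$ gives $\bar\xi_t(n)\le CL$. By Lemma~\ref{lem:step}-(i) we also have $\sum_n\omega_n\bar\xi_t(n)\ge0$, so $|\bar\xi_t(n)|\le CL$. With Step 1, this proves the theorem for $t\le t_*$. For $t\ge t_*$ we have $u(s_t)=\psi^*$, and $\|\psi_t-\psi^\eps\|_\infty$ does not increase. We conclude by \eqref{eq:CSM}.
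\end{proof}

\noindent\emph{Example \ref{ex:AN} (continued).} Here $T_\eps0=p+O(\eps)$. So for the usual initialization $\psi_0=0$, the difference $\psi_t(3)-\psi_t(1)$ is given by \eqref{eq:example} with $s=\eps\log t$, up to an error $O(\eps\log(1/\eps))$ that is uniform in $t\ge1$.\hfill$\diamond$

\begin{example}[the rate is sharp]
Take uniform marginals on $\{1,2,3,4\}$. Let $c=0$ on the diagonal and at $(1,2)$, $(3,4)$, $(1,4)$, and let $c=1$ elsewhere. The diagonal coupling is the only primal optimizer, and $p=0$ is a dual optimizer. Let $\bar s=\frac14\wedge\min_{x\ne y}I(x,y)>0$. For $s\le\bar s$, the set $S(s)$ is defined by $c(x,y)+\psi(x)-\psi(y)\ge s$ for $x\ne y$. On this interval $u_p(s)=\frac s2(1,-1,1,-1)$, since this curve lies in $S(s)$ and the left side of \eqref{eq:sweep} is $\frac18\big(z(1)-z(2)+z(3)-z(4)-2s\big)\ge0$.

Suppose that the error in Theorem~\ref{thm:rate} is at most $L/4$ for all $t\le t_1=\lfloor e^{\bar s/\eps}\rfloor$. Since $\varphi_t\ge\psi_t^c$, we then have $H_t(1,4)\le s_t+L/2$, so $\gamma_t(1,4)\ge\sqrt\eps/(16t)$. With $A=B=\{3,4\}$, we also have $H_t\ge\frac12$ on $A\times B^c$. Summing Lemma~\ref{lem:step}-(iii) gives
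\[
\int_B\psi_{t_1}\,d\nu\le-\frac{\bar s\sqrt\eps}{16}+O(\eps).
\]
But $\int_Bu_p(s)\,d\nu=0$ for $s\le\bar s$, which is a contradiction for small $\eps$. So the maximal error exceeds $\frac14\eps\log(1/\eps)$ for all small $\eps$.\hfill$\diamond$
\end{example}

\subsection{Arbitrary Initial Conditions.}
A general initial condition is brought to the set of dual optimizers on the time scale $1/\eps$. This regime is described in \cite{Wang}. We only need the existence of a limit, and include a short argument for it in Steps 1 and 2 below. It uses the following result of \cite{GR}: if a nonnegative matrix without zero rows or columns is alternately rescaled to prescribed positive row and column sums, then the matrices obtained after the row steps converge.

\begin{theorem}\label{thm:anystart}
For every $\psi_0\in\RR^\Y$ there is a dual optimizer $p$ such that, whenever $\eps t_\eps\to\infty$,
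\[
\lim_{\eps\to0}\ \sup_{t\ge t_\eps}\big\|T_\eps^t\psi_0-u_p(\eps\log t)\big\|_\infty=0 .
\]
\end{theorem}

\begin{proof}
Both $T_\eps\psi_0$ and $T_\eps\psi_0^{cc}$ converge to $\psi_0^{cc}$. By nonexpansiveness we may thus assume that $\psi_0=\psi_0^{cc}$.

\emph{Step 1: If $z=z^{cc}$, then $T_\eps^{\lfloor\tau/\eps\rfloor}z$ converges for all small $\tau\ge0$.}\\
The set $Z=\{I_z=0\}$ meets every row and column. Let $T^Z$ be the Sinkhorn map with $\eps=1$ and with the kernel $e^{-c}$ replaced by $1_Z$, and let $g_j=(T^Z)^j0$. Since $T^Z$ is nonexpansive, the increments $g_{j+1}-g_j$ are bounded. They converge by \cite{GR}, because $e^{g_j-g_{j+1}}\nu$ is the vector of column sums after a row step. Hence $g_j/j$ has a limit $\chi$.

Let $\kappa>0$ be a lower bound for $I_z$ outside $Z$. Dropping the terms outside $Z$ from the two sums that define $T_\eps$, we get
\[
T_\eps(z+\eps g)=z+\eps T^Zg+O(e^{-\kappa/(2\eps)}),\qquad\text{uniformly for }\eps\|g\|_\infty\le\kappa/8 .
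\]
For small $\tau$ this applies to all $g_j$ with $j\le\tau/\eps$. As $T_\eps$ is nonexpansive, the errors at most add up, and $T_\eps^{\lfloor\tau/\eps\rfloor}z\to z+\tau\chi$.

\emph{Step 2: The limit $v(\tau)=\lim_\eps\psi_{\lfloor\tau/\eps\rfloor}$ exists for all $\tau\ge0$.}\\
Let $\bar\tau$ be the supremum of those $\tau$ for which the limit exists on $[0,\tau]$, and suppose that $\bar\tau<\infty$. By \eqref{eq:steps}, the limit $z=v(\bar\tau)$ exists as well, and passing to the limit in \eqref{eq:steps} gives $z=z^{cc}$. By Step 1 and nonexpansiveness, the limit exists on an interval beyond $\bar\tau$. This is a contradiction.

\emph{Step 3: Conclusion.}\\
The curve $v$ is bounded. By \eqref{eq:sublinear}, $\OT-\int v(\tau)^cd\mu-\int v(\tau)\,d\nu=O(1/\tau)$. So any cluster point $p$ of $v(\tau)$ as $\tau\to\infty$ is a dual optimizer. Fix one, and let $t_0=\lfloor\tau/\eps\rfloor$. For $t>2t_0$ we have $0\le\eps\log t-\eps\log(t-t_0)\le\eps$. Comparing $\psi_t$ with $T_\eps^{t-t_0}p$ and using Theorem~\ref{thm:rate}, we get
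\[
\|\psi_t-u_p(\eps\log t)\|_\infty\le\|\psi_{t_0}-p\|_\infty+CL .
\]
The upper limit of the supremum in the statement is therefore at most $\|v(\tau)-p\|_\infty$ for every $\tau$, and hence zero.
\end{proof}

\begin{remark}
In \cite[Remark 5.12]{AN}, the principal derives her prices from $\psi^\eps$, which she approximates by Sinkhorn iterations. Suppose that she performs $t$ of them, where $\eps t\to\infty$ and $\eps\log t\to s$. By Theorem~\ref{thm:anystart}, the limiting prices correspond to $u_p(s)$. With any such budget that is polynomial in $1/\eps$, they correspond to $p$. This can be any dual optimizer, depending on the initialization.\hfill$\diamond$
\end{remark}

\section{The Number of Iterations.}\label{sec:time}
We return to compact spaces. The worst-case error after $t\ge1$ iterations is
\[
R_\eps(t)=\sup_{\psi_0\in C(\Y)}\osc\big(T_\eps^t\psi_0-\psi^\eps\big).
\]
It is finite and does not increase in $t$. Its decay after time $e^{w/\eps}$ is governed by a Poincar\'e inequality, which we prove by a path argument in the spirit of \cite{HS}.

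\begin{lemma}\label{lem:poincare}
Let $\eta>0$. For small $\eps$ and all $f\in C(\X)$, $g\in C(\Y)$,
\[
\Var_\nu(g)\le e^{(w+2\eta)/\eps}\int(f\oplus g)^2\,d\gamma^\eps .
\]
\end{lemma}

\begin{proof}
Cover $\X$ and $\Y$ by finitely many nonempty open sets $U_i$ and $W_j$ such that $I$ varies by less than $\eta/2$ on each $U_i\times W_j$. Join $U_i$ and $W_j$ if their product contains an edge of $G_{w+\eta/2}$. The resulting finite graph is connected, because $G_{w+\eta/2}$ is, and $I\le w+\eta$ on each joined product. The $\mu\otimes\nu$-average of $(f\oplus g)^2$ over $U_i\times W_j$ is
\[
\Var_{U_i}(f)+\Var_{W_j}(g)+(\bar f_i+\bar g_j)^2,
\]
where the variances and the means $\bar f_i,\bar g_j$ refer to the normalized restrictions of $\mu$ and $\nu$. By summing along paths, we see that all $\Var_{W_j}(g)$ and all $(\bar g_j-\bar g_k)^2$ are bounded by a constant times $\int_{\{I\le w+\eta\}}(f\oplus g)^2d\mu\,d\nu$. The same is then true of $\Var_\nu(g)$, with a constant independent of $\eps$. On $\{I\le w+\eta\}$, the density of $\gamma^\eps$ is at least $e^{-(w+\eta+o(1))/\eps}$.
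\end{proof}

\begin{theorem}\label{thm:profile}
Let $\Delta$ be given by \eqref{eq:Delta}. Then:
\begin{itemize}
\item[(i)] for every $s>0$, $\ \lim_{\eps\to0}R_\eps(\lceil e^{s/\eps}\rceil)=\Delta(s)$;
\item[(ii)] if $0<a<s-w$, then $R_\eps(\lceil e^{s/\eps}\rceil)\le\exp(-e^{a/\eps})$ for all small $\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
(i): For each $\eps$, choose an initial condition that attains the supremum up to $\eps$. After one iteration and a translation, these functions form a bounded family. For $0<s'<s$, Theorem~\ref{thm:main}-(i) shows that after $\lceil e^{s'/\eps}\rceil$ further iterations all cluster points lie in $S(s')$. As the error does not increase, the upper limit is at most $\Delta(s')$. Now let $s'\uparrow s$.

Conversely, let $p\in S(s)$ attain the maximum in \eqref{eq:Delta}. The constant curve $p$ is a sweeping curve on $(0,s]$, so $u_p(s)=p$. By Theorem~\ref{thm:main}-(ii), the lower limit is at least $\Delta(s)$.

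(ii): Choose $\eta>0$ with $w+6\eta+a<s$, and let $t_0=\lceil e^{(w+\eta)/\eps}\rceil$. By (i), for small $\eps$ every orbit can be translated so that $\|\psi_t-\psi^\eps\|_\infty\le\eta$ for $t=t_0$, and then for all $t\ge t_0$. Fix such a $t$, and put
\[
g=\psi_t-\psi^\eps,\qquad f=\psi_t^{c,\eps}-\varphi^\eps,\qquad\ell=(\psi_t-\psi_{t+1})/\eps .
\]
Then $|f\oplus g|\le2\eta$ and $|\ell|\le2\eta/\eps$. From \eqref{eq:gap}, the inequality $q(b)\ge\frac12b^2e^{-|b|}$ and Lemma~\ref{lem:poincare}, we obtain
\begin{equation}\label{eq:var}
\Var_\nu(g)\le2\eps\,e^{(w+4\eta)/\eps}D_\eps(\psi_t).
\end{equation}
By convexity, and because $e^\ell-1$ has mean zero, $D_\eps(\psi_t)\le\langle e^\ell-1,g\rangle\le\|e^\ell-1\|\Var_\nu(g)^{1/2}$. We combine this with \eqref{eq:var}, the inequality $(e^b-1)^2\le2e^{|b|}q(b)$ and Lemma~\ref{lem:step}-(i):
\[
D_\eps(\psi_t)\le2\eps\,e^{(w+4\eta)/\eps}\|e^\ell-1\|^2\le4e^{(w+6\eta)/\eps}\big(D_\eps(\psi_t)-D_\eps(\psi_{t+1})\big).
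\]
Since $D_\eps(\psi_{t_0})\le2\eta$, it follows that $D_\eps(\psi_t)\le2\eta\exp\big(-\frac14(t-t_0)e^{-(w+6\eta)/\eps}\big)$.

On bounded subsets of $C(\Y)$, the derivative of the soft transform is an integral operator whose kernel is bounded by $e^{C/\eps}$. Comparing $\psi_t$ with $\psi^\eps+\int g\,d\nu$, we therefore get $\osc(\psi_{t+1}-\psi^\eps)\le\osc f\le e^{C/\eps}\Var_\nu(g)^{1/2}$. With \eqref{eq:var} and a larger $C$, this gives
\[
R_\eps(t+1)\le e^{C/\eps}\exp\big(-\tfrac18(t-t_0)e^{-(w+6\eta)/\eps}\big).
\]
The claim follows by taking $t+1=\lceil e^{s/\eps}\rceil$.
\end{proof}

\begin{corollary}\label{cor:arrhenius}
Let $\eta_\eps\to0$ be positive tolerances with $\eps\log\log(1/\eta_\eps)\to0$, for instance $\eta_\eps=\eps$ or $\eta_\eps=e^{-1/\eps^2}$. Let $t_\eps$ be the smallest $t\ge1$ with $R_\eps(t)\le\eta_\eps$. Then
\[
\lim_{\eps\to0}\eps\log t_\eps=w .
\]
In the finite case, $w>0$ if and only if $G$ is disconnected. In general, $t_\eps=e^{o(1/\eps)}$ if $\X$ or $\Y$ is connected, or if the dual optimizer is unique up to translation. This last statement does not require $\psi^\eps$ to converge.
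\end{corollary}

\begin{proof}
For $0<s<w$ we have $\Delta(s)>0$, so Theorem~\ref{thm:profile}-(i) gives $t_\eps>e^{s/\eps}$ for small $\eps$. For $s>w$, part (ii) gives $t_\eps\le\lceil e^{s/\eps}\rceil$ for small $\eps$. In the finite case, $G_s=G$ for small $s$.

If $\X$ or $\Y$ is connected, then $G_s$ is connected for all $s>0$ by Proposition~\ref{prop:S}-(i). If the dual optimizer is unique, then $\Delta\equiv0$. In both cases $w=0$, whichever cluster point $\psi^*$ is used. Since every sequence $\eps\to0$ has a subsequence along which $\psi^\eps$ converges, the last statement follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AN} B.~Acciaio and B.~A.~Neumann. Characterization of transport optimizers via graphs and applications to Stackelberg-Cournot-Nash equilibria. arXiv:2306.03843. References are to the version of June 2023.

\bibitem{AWR} J.~Altschuler, J.~Weed and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{Advances in Neural Information Processing Systems} 30, 2017.

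\bibitem{BC} J.-B.~Baillon and R.~Cominetti. A convergence result for nonautonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming. \emph{J. Funct. Anal.} 187, 2001.

\bibitem{Belomestny} D.~Belomestny. Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152, 2026.

\bibitem{Carlier} G.~Carlier. On the linear convergence of the multimarginal Sinkhorn algorithm. \emph{SIAM J. Optim.} 32, 2022.

\bibitem{CDV} L.~Chizat, A.~Delalande and T.~Va\v{s}kevi\v{c}ius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202, 2024.

\bibitem{CSM} R.~Cominetti and J.~San Mart\'in. Asymptotic analysis of the exponential penalty trajectory in linear programming. \emph{Math. Programming} 67, 1994.

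\bibitem{Cuturi} M.~Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. \emph{Advances in Neural Information Processing Systems} 26, 2013.

\bibitem{DDL} A.~Daniilidis, D.~Drusvyatskiy and A.~S.~Lewis. Orbits of geometric descent. \emph{Canad. Math. Bull.} 58, 2015.

\bibitem{DGK} P.~Dvurechensky, A.~Gasnikov and A.~Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. \emph{International Conference on Machine Learning}, 2018.

\bibitem{EFG} L.~C.~Evans, M.~Feldman and R.~F.~Gariepy. Fast/slow diffusion and collapsing sandpiles. \emph{J. Differential Equations} 137, 1997.

\bibitem{FL} J.~Franklin and J.~Lorenz. On the scaling of multidimensional matrices. \emph{Linear Algebra Appl.} 114/115, 1989.

\bibitem{GR} C.~Gietl and F.~P.~Reffel. Accumulation points of the iterative proportional fitting procedure. \emph{Metrika} 76, 2013.

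\bibitem{HS} R.~Holley and D.~Stroock. Simulated annealing via Sobolev inequalities. \emph{Comm. Math. Phys.} 115, 1988.

\bibitem{Moreau} J.~J.~Moreau. Evolution problem associated with a moving convex set in a Hilbert space. \emph{J. Differential Equations} 26, 1977.

\bibitem{NW} M.~Nutz and J.~Wiesel. Entropic optimal transport: convergence of potentials. \emph{Probab. Theory Related Fields} 184, 2022.

\bibitem{SS} H.~Schneider and M.~H.~Schneider. Max-balancing weighted directed graphs and matrix scaling. \emph{Math. Oper. Res.} 16, 1991.

\bibitem{Soudry} D.~Soudry, E.~Hoffer, M.~S.~Nacson, S.~Gunasekar and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{J. Mach. Learn. Res.} 19, 2018.

\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Wang} G.~Wang. Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665, 2026.

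\end{thebibliography}

\end{document}
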